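# A CONVERSE TO THE BERNSTEIN–VON MISES THEOREM

Claude

*Autonomous unpublished manuscript*

Consider i.i.d. observations from any dominated model with a Euclidean parameter and a prior density. We show that if the posterior, arbitrarily centered and expanded by a fixed sequence of matrices, converges in total variation in probability, then at prior-almost every parameter the limit is an affine image of a product of normal and exponential laws. Necessary and sufficient conditions for convergence follow. For the location family of a density $p$, a normal limit exists exactly when the law with density proportional to $|\widehat{\sqrt p}|^2$ is in the generalized domain of attraction of the normal law.

*AMS subject classifications.* Primary 62F15, 62E20; secondary 60F05.
*Key words and phrases.* Bernstein–von Mises theorem, bootstrap, domain of attraction, local asymptotic normality.

## 1. Introduction.

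Let $p_t(x)$, $t\in\mathbb R^d$, be probability densities with respect to a $\sigma$-finite measure $\lambda$, jointly measurable in $(t,x)$, and let $\Pi$ be a prior with Lebesgue density $w$. (Smaller parameter sets are included, since $w$ may vanish.) Let $\vartheta$ have law $\Pi$ and, given $\vartheta=\theta$, let $X_1,X_2,\dots$ be independent with density $p_\theta$. We write $P_\theta$ and $E_\theta$ when conditioning on $\vartheta=\theta$; all other probabilities refer to the joint law. The posterior $\Pi_n$ given $\mathscr F_n=\sigma(X_1,\dots,X_n)$ has density

$$w_n(t)=w(t)\prod_{i=1}^n p_t(X_i)\Big/\int w(s)\prod_{i=1}^n p_s(X_i)\,ds .$$

No smoothness or continuity in $t$ is assumed.

The bootstrap law and the posterior are the two random measures most often used to describe the error of an estimator. Each is justified by theorems saying that, after centering and scaling, it approaches the limit of the sampling law. For the bootstrap of the mean, Giné and Zinn (1989) proved a converse: under a nonrandom increasing norming, convergence in probability to any nondegenerate limit forces attraction to the normal law, and the bootstrap then gives the right answer. We ask their question about the posterior of an arbitrary model.

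Throughout, $A_n$ are nonrandom invertible matrices, *not depending on the parameter*, with $A_n^{-1}\to0$. The hypothesis to be studied is that, for some random vectors $c_n$ and some random probability measure $\mu$, the image $\Pi_n^*$ of $\Pi_n$ under $t\mapsto A_nt-c_n$ satisfies

$$\|\Pi_n^*-\mu\|\to0\quad\text{in probability.}\tag{1}$$

Here $\|\cdot\|$ is the total variation norm, or the $L^1$ norm for functions. Since $\mu$ may depend on $\vartheta$, normings of the form $M(\theta)A_n$ are covered.

The Bernstein–von Mises theorem gives (1) for regular models, with $A_n=n^{1/2}I$ and $\mu$ normal [e.g., van der Vaart (1998), Chapter 10]. Exponential limits occur when the support moves with the parameter, and products of the two kinds also occur. [See Ghosal and Samanta (1995), and Kleijn and Knapik (2012) for a semiparametric version.] The closest work to ours is by Ghosh, Ghosal and Samanta (1994) and Ghosal, Ghosh and Samanta (1995). They assume the conditions of Ibragimov and Has'minskii (1981): continuity and tail bounds for the local likelihood ratio process, and its convergence in law. They prove that the posterior then has a limit if and only if the normalized limit process is a random translate of a fixed density. This criterion can be checked model by model, but it does not say which densities and which rates are possible.

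We determine both, with no regularity assumptions. For $0\le k\le d$ let

$$\gamma_k(z)=\prod_{i\le k}(2\pi)^{-1/2}e^{-z_i^2/2}\prod_{i>k}e^{-z_i}I(z_i>0),$$

and let $\mathscr N_k$ be the class of densities $|\det M|\,\gamma_k(Mz+b)$, $M$ invertible. Theorem 1 shows that (1) forces $\mu$ to lie a.s. in one of these $d+1$ classes. On the line, either the limit is normal and $|A_n|=n^{1/2}L(n)$, or it is one-sided exponential and $|A_n|=nL(n)$, with $L$ slowly varying. As with the bootstrap of the mean, a limit that exists is correct: the sampling law of the error of the posterior center has the same limit, in prior measure. Theorems 4 and 5 give necessary and sufficient conditions for (1). In particular, local asymptotic normality, in prior measure, is necessary for a normal limit. Corollary 6 gives the criterion for location families.

The zero–one argument that opens the proof follows Giné and Zinn (1989) and Ghosh, Ghosal and Samanta (1994), and the use of martingales goes back to Doob (1949). Splitting the sample to obtain a scaling relation is familiar from the theory of limit experiments [Strasser (1985)]. Lemma 2 is related to the characterizations of location families with sufficient statistics by Dynkin (1951) and Ferguson (1962). Since no limit experiment is assumed here, the link between the posterior and the sampling law has to be found elsewhere; it comes from Wiener's Tauberian theorem.

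## 2. Results and proofs.

Let $D_r$ be the diagonal matrix whose first $k$ entries are $r^{1/2}$ and whose other entries are $r$. We will also use the ratios

$$\Lambda_n(u)=\prod_{i=1}^n\frac{p_{\vartheta+A_n^{-1}u}(X_i)}{p_\vartheta(X_i)},\qquad \kappa_n(u)=\frac{w(\vartheta+A_n^{-1}u)}{w(\vartheta)} .$$

By continuity of translation in $L^1$, $E|\kappa_n(u)-1|\to0$ locally uniformly in $u$.

**THEOREM 1.** *If (1) holds, there are an integer $k$, a measurable family $f_\theta\in\mathscr N_k$ and estimators $T_n$ with the following properties.*

(i) *The density of $\mu$ is a.s. a translate of $f_\vartheta$, and the posterior density of $Z_n=A_n(\vartheta-T_n)$ converges to $f_\vartheta$ in $L^1$, in probability.*

(ii) *For every bounded Borel function $\phi$, $E_\theta\phi(Z_n)\to\int\phi f_\theta$ in $\Pi$-measure.*

(iii) *$|\det A_n|=n^{d-k/2}L(n)$ with $L$ slowly varying. For $\Pi$-a.e. $\theta$, if $f_\theta=|\det M|\gamma_k(M\cdot+\,b)$, then*

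$$|MA_{rn}A_n^{-1}u|\to|D_rMu|,\qquad r\in\mathbb N,\ u\in\mathbb R^d.$$

*In particular, if $A_n=a_nI$ with $a_n>0$, then either $k=d$ and $a_n$ is regularly varying with index $1/2$, or $k=0$ and the index is $1$.*

PROOF. *Step 1: The shape of the limit depends only on $\vartheta$.* For a probability density $g$, define $b(g)\in\mathbb R^d$ by $\int\arctan(z_i-b_i)g(z)\,dz=0$, $i\le d$. The map $b$ is $L^1$-continuous and commutes with translations. Define $T_n$ by requiring that the posterior density of $Z_n$,

$$f_n(z)=|\det A_n|^{-1}w_n(T_n+A_n^{-1}z),$$

satisfy $b(f_n)=0$. By (1), $\mu$ has a density, and $f_n$ converges in probability to the translate of that density for which $b=0$. Each $f_n$ is symmetric in $X_1,\dots,X_n$. Pass to an a.s. convergent subsequence and apply the Hewitt–Savage law under $P_\theta$. This shows that the limit is a measurable function $f_\vartheta$ of $\vartheta$, so that

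$$E\|f_n-f_\vartheta\|\to0.\tag{2}$$

Given $\mathscr F_n$, $Z_n$ has density $f_n$. Hence $Z_n$ and $\log f_n(Z_n)$ are tight. For the latter, use (2) and

$$P\{f_n(Z_n)\notin[1/R,R]\}\le E\int\big[2(f_n-R/2)^++\min(f_n,1/R)\big].$$

It follows that $T_n\to\vartheta$ in probability. By martingale convergence, $E(g(\vartheta)\mid\mathscr F_n)\to g(\vartheta)$ in mean whenever $g(\vartheta)$ is integrable. Taking $g(t)=p_t(x)$ and using dominated convergence in $x$, we get

$$E\|w_{n+1}-w_n\|=\int E\big|p_\vartheta(x)-E(p_\vartheta(x)\mid\mathscr F_n)\big|\,\lambda(dx)\to0.\tag{3}$$

*Step 2: The Fourier transform of the limit has no zeros.* Let $f$ be in the support of the law of $f_\vartheta$ in $L^1$, as $\Pi$-a.e. $f_\theta$ is. Put $\varphi_n(\xi)=|\hat f(A_n^{-\mathsf T}\xi)|$. We claim that there are $\delta_n\downarrow0$ and characteristic functions $\psi_{nm}$ such that

$$|\varphi_{n+1}-\varphi_n|\le\delta_n,\qquad\big|\varphi_n-|\psi_{nm}|\varphi_m\big|\le\delta_n,\qquad m\ge n.\tag{4}$$

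Fix $\varepsilon>0$ and let $H_n=\{\|f_n-f\|<\varepsilon\}$, so that $\liminf P(H_n)>0$. We have $\hat w_n(\xi)=e^{i\xi\cdot T_n}\hat f_n(A_n^{-\mathsf T}\xi)$. The first difference in (4) is therefore at most $\|w_{n+1}-w_n\|+\|f_n-f\|+\|f_{n+1}-f\|$, whose mean given $H_n$ is at most $2\varepsilon+o(1)$ by (2) and (3). Since $\hat w_n(\xi)$ is a martingale,

$$\hat f_n(A_n^{-\mathsf T}\xi)=E\big(e^{i\xi\cdot(T_m-T_n)}\hat f_m(A_m^{-\mathsf T}\xi)\mid\mathscr F_n\big).$$

Average this over $H_n$, and let $\psi_{nm}$ be the characteristic function of $T_m-T_n$ given $H_n$. The second difference is then at most $2\varepsilon+E\|f_m-f_n\|/P(H_n)$. Letting $\varepsilon$ decrease slowly with $n$ proves (4).

Suppose that $\hat f$ has a zero, and let $s$ be one of least norm. Then $\hat f(s/2)\ne0$. Fix an integer $q$ and put $\xi=A_n^{\mathsf T}s$. We have $\varphi_n(\xi)=0$, while $\varphi_m(\xi)\to1$ as $m\to\infty$. For $0\le j\le q$ let $m_j$ be the first $m\ge n$ with $\varphi_m(\xi)\ge2^{j-q-1}$. By (4), as $n\to\infty$,

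$$\varphi_{m_j}(\xi)\to2^{j-q-1},\qquad|\psi_{m_jm_{j+1}}(\xi)|\to1/2 .$$

Every characteristic function satisfies $1-|\psi(\xi)|^2\le4(1-|\psi(\xi/2)|^2)$. So $\limsup|\psi_{m_jm_{j+1}}(\xi/2)|^2\le13/16$, and (4) gives

$$|\hat f(s/2)|=\varphi_n(\xi/2)\le\varphi_{m_0}(\xi/2)+o(1)\le(13/16)^{q/2}+o(1).$$

This is impossible for large $q$. Thus $\hat f$ has no zeros.

We record another consequence of (4). For $C=A_nA_m^{-1}$, $m\ge n$, it gives $|\hat f|\le|\hat f\circ C^{\mathsf T}|+\delta_n$. For large $n$, then, $C^{\mathsf T}$ maps the compact neighborhood $\{|\hat f|\ge1/2\}$ of $0$ into the bounded set $\{|\hat f|\ge1/4\}$. Any limit of such matrices $C^{\mathsf T}$, as $n\to\infty$, maps the first set into itself. If $m=n+1$, that set is also its own preimage under the limit. Therefore, with $d_n=|\det A_n|$,

$$\sup_{m\ge n}|A_nA_m^{-1}|=O(1),\qquad\limsup_n\,\sup_{m\ge n}d_n/d_m\le1,\qquad d_{n+1}/d_n\to1.\tag{5}$$

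*Step 3: Proof of* (ii). Wiener's theorem states that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$ [Rudin (1991), Chapter 9]. Fix $\phi$ and $\eta>0$. For a.e. $\theta$ there is thus a signed measure $\sigma$, with rational weights at finitely many rational points, such that

$$\|\phi f_\theta-\sigma*f_\theta\|<\eta .$$

Up to a $\Pi$-null set, $\mathbb R^d$ splits into countably many Borel sets $H$ on each of which a single $\sigma$ serves. Fix one. By Step 1, $\Pi_n(H)\to I_H(\vartheta)$ in mean. So, uniformly over Borel functions $|g|\le1$,

$$E[I_H(\vartheta)g(\vartheta)\phi(Z_n)]=E\Big[\Pi_n(H)\int g(T_n+A_n^{-1}z)\phi(z)f_n(z)\,dz\Big]+o(1).$$

Replacing $\phi f_n$ by $\sigma*f_n$ changes the last expectation by at most $\eta\Pi(H)+o(1)$ and turns it into

$$\int E[\Pi_n(H)g(\vartheta+A_n^{-1}v)]\,\sigma(dv)=\sigma(\mathbb R^d)\,E[I_H(\vartheta)g(\vartheta)]+o(1).$$

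Here we replaced $\Pi_n(H)$ by $I_H(\vartheta)$ and used $\|(wI_H)(\cdot-A_n^{-1}v)-wI_H\|\to0$. Also $|\sigma(\mathbb R^d)-\int\phi f_\theta|<\eta$ on $H$. Taking the supremum over $g$ yields

$$\limsup_n\int_H\Big|E_\theta\phi(Z_n)-\int\phi f_\theta\Big|\,\Pi(d\theta)\le2\eta\Pi(H).$$

Summing over $H$ and letting $\eta\to0$ proves (ii).

*Step 4: A functional equation.* Fix $r\ge2$ and split $X_1,\dots,X_{rn}$ into $r$ blocks of length $n$. Let $f_n^{(i)}$ and $Z_n^{(i)}$ be computed from the $i$th block, and put $B_n=A_{rn}A_n^{-1}$. By definition,

$$f_n(Z_n+u)/f_n(Z_n)=\kappa_n(u)\Lambda_n(u).\tag{6}$$

Since likelihoods multiply,

$$\prod_{i=1}^rf_n^{(i)}(Z_n^{(i)}+u)=C_n\,\kappa_n(u)^{r-1}f_{rn}(Z_{rn}+B_nu),\tag{7}$$

where $C_n=\prod_if_n^{(i)}(Z_n^{(i)})/f_{rn}(Z_{rn})$. By Step 1, $\log C_n$ is tight.

The random elements in (7) are jointly tight, with the densities in $L^1$ and $\kappa_n$ in $L^1_{\rm loc}$. From any subsequence we can extract one along which they converge in law, and by Skorokhod's representation we may suppose that they converge a.s. The densities have a common limit $f$, distributed as $f_\vartheta$, and $\kappa_n\to1$. The blocks are independent given $\vartheta$, so by (ii) the limits $Z^{(i)}$ are, given $f$, independent with density $f$. The left side of (7) tends locally in measure to $\prod_if(Z^{(i)}+\cdot)$. This function is not a.e. zero, because each $Z^{(i)}$ is a.s. a Lebesgue density point of $\{f>0\}$.

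The last factor in (7) has integral $|\det B_n|^{-1}$. Hence $|\det B_n|$ cannot tend to infinity along any subsequence. As $B_n^{-1}$ is bounded by (5), $\{B_n\}$ is relatively compact among the invertible matrices. Let $B$ be a limit point. Passing to the limit in (7), we find that for $\Pi$-a.e. $\theta$ and Lebesgue-a.e. $(z_1,\dots,z_r)\in\{f_\theta>0\}^r$,

$$\prod_{i=1}^rf_\theta(\cdot+z_i)\simeq f_\theta(B\cdot+\,y)\quad\text{for some }y.\tag{8}$$

The sign $\simeq$ means equality a.e. up to a positive factor. The next lemma solves this equation.

**LEMMA 2.** *Let $f$ be a probability density on $\mathbb R^d$, let $S=\{f>0\}$ and let $B$ be invertible. Suppose that for a.e. $(z,z')\in S\times S$ there is $y$ with $f(\cdot+z)f(\cdot+z')\simeq f(B\cdot+\,y)$. Then $f\in\mathscr N_k$ for some $k$.*

PROOF OF LEMMA 2. The hypothesis is preserved by affine changes of variable, with $B$ replaced by a conjugate. Write $\tau_zf=f(\cdot+z)$. Note that the multiples of the translates of an integrable function form a closed subset of $L^1$.

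(a) *Geometric means of translates are translates.* The map $v\mapsto(f\,\tau_vf)^{1/2}$ is continuous into $L^1$. The set $V$ where it is nonzero is thus an open neighborhood of $0$. By Fubini's theorem, for a.e. $v\in V$ its value is a multiple of a translate of $(f\circ B)^{1/2}$, which is therefore integrable. By closedness the same holds for all $v\in V$. Comparing with $v=0$, we obtain

$$f^2\simeq f(B\cdot+\,y_0)\tag{9}$$

for some $y_0$, and

$$(\tau_zf\,\tau_{z'}f)^{1/2}\simeq\tau_{m(z,z')}f,\qquad z'-z\in V,\tag{10}$$

for a unique point $m(z,z')$.

(b) *The support.* Let $K=\{a:S+a\subset S\text{ a.e.}\}$. This is an additive semigroup. It is closed, being the zero set of $a\mapsto\int_{S^c}f(x-a)\,dx$. Write $x\le y$ if $y-x\in K$, that is, if $S-x\subset S-y$ a.e. By (10),

$$(S-z)\cap(S-z')=S-m(z,z')\quad\text{a.e.},\tag{11}$$

so $m(z,z')$ is a greatest lower bound of $z$ and $z'$. In particular the group $K-K$ contains $V$, and so equals $\mathbb R^d$. If $v=a-a'$ with $a,a'\in K$, then $S\cap(S-v)\supset S+a'$ a.e. Hence $V=\mathbb R^d$.

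With $N=K\cap(-K)$, it follows that $\mathbb R^d/N$ is a lattice-ordered group. In such a group $2x\ge0$ implies $x\ge0$, since then $2(x\wedge0)=2x\wedge x\wedge0=x\wedge0$. So $K$ is closed under halving, and is a closed convex cone. Thus $N$ is a subspace, of dimension $k$ say, and $\mathbb R^d/N$ is a vector lattice with a closed positive cone. By Yudin's theorem, a finite-dimensional vector lattice with this property is isomorphic to a Euclidean space with the coordinatewise order [Schaefer (1974), Chapter II]. We may therefore assume that

$$K=\mathbb R^k\times[0,\infty)^{d-k},\qquad N=\mathbb R^k\times\{0\},$$

and then $m(z,z')_i=\min(z_i,z_i')$ for $i>k$.

Let $S^\circ$ be the largest open set contained a.e. in $S$. By Fubini's theorem, $x+\operatorname{int}K\subset S^\circ$ for a.e. $x\in S$. If $y$ is a density point of $S$, then $y-\operatorname{int}K$ contains such an $x$, and so $y\in S^\circ$. Thus $S=S^\circ$ a.e., and (11) holds exactly for $S^\circ$. For $z,z'\in S^\circ$ its left side contains $0$, whence $m(z,z')\in S^\circ$. Since also $S^\circ+K\subset S^\circ$, we get $S^\circ=\mathbb R^k\times\prod_{i>k}(\beta_i,\infty)$. Each $\beta_i$ is finite, because $K$ does not contain the negative of the coordinate vector $e_i$. After a translation we may take $S=\operatorname{int}K$.

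(c) *Smoothness and the exponential factors.* Let $\ell=\log f$ on $S$, and consider $\mathscr M=\{\tau_z\ell:z\in N\}$ modulo constants. By (10) this set is midpoint convex. It is then convex, by closedness and the $L^1$-continuity of $s\mapsto(\tau_zf)^{1-s}(\tau_{z'}f)^s$.

Suppose that $\mathscr M$ contained $k+2$ affinely independent points $\tau_{z_j}\ell$. The relation $\prod_j(\tau_{z_j}f)^{s_j}\simeq\tau_{m(s)}f$ would define an injection $s\mapsto m(s)$ of a $(k+1)$-simplex into $N$. It would be continuous, by continuity of the center $b$ of Step 1. This contradicts invariance of domain. So the space $\mathscr W$ spanned by $1$ and the functions $\tau_z\ell-\ell$, $z\in N$, has dimension at most $k+1$. For $z\in K$ we have $m(0,z)\in N$, and (10) shows that

$$\tau_z\ell-\ell\in\mathscr W,\qquad z\in K.\tag{12}$$

The span of $1$ and the $\tau_z\ell$, $z\in K$, is thus a finite-dimensional space of functions on $S$, invariant under translation by $K$. Translation is continuous locally in measure, so it acts on this space by matrices $\exp(\sum z_iG_i)$. Hence $\ell(x+z)=\sum_j\alpha_j(z)g_j(x)$ for a.e. $(x,z)\in S\times K$, with $\alpha_j$ entire. For a.e. $x\in S$, then, $\ell$ agrees a.e. on $x+K$ with an entire function. Any two of these cones overlap in an open set, so we may take $\ell$ to be the restriction of one entire function.

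By (12), all $\partial_i\ell$ lie in $\mathscr W$. The functions $1,\partial_1\ell,\dots,\partial_k\ell$ are linearly independent. Otherwise $\ell$ would be affine along the lines parallel to some direction of $N$, and $f$ would not be integrable. They are therefore a basis of $\mathscr W$, and

$$\partial_j\ell=\sum_{i\le k}a_{ji}\,\partial_i\ell-\lambda_j,\qquad j>k.$$

Replace each $e_j$, $j>k$, by $e_j-\sum_ia_{ji}e_i$, which leaves the description of $K$ unchanged. In the new coordinates,

$$\ell(x)=\ell_0(x_1,\dots,x_k)-\sum_{j>k}\lambda_jx_j+\text{const},$$

where $\lambda_j>0$ by integrability and we may assume $\int e^{\ell_0}=1$. If $k=0$ we are done.

(d) *The normal factor.* By (12) there are smooth functions $\eta$ and $\chi$ with

$$\ell_0(x+z)=\ell_0(x)+\eta(z)\cdot\nabla\ell_0(x)-\chi(z),\qquad x,z\in\mathbb R^k.\tag{13}$$

Linear independence gives $\eta(0)=0$, $D\eta(0)=I$ and $\nabla\chi(0)=0$. Exponentiating and integrating (13) shows that $\chi=\Gamma\circ\eta$, where $\Gamma$ is the cumulant generating function of $\nabla\ell_0$ under the density $e^{\ell_0}$. So $\Gamma$ is finite near $0$ and $\nabla\Gamma(0)=0$. The Hessian $Q$ of $\chi$ at $0$ is then the covariance of $\nabla\ell_0$, which is positive definite. Differentiating (13) twice at $z=0$ gives

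$$\partial_a\partial_{a'}\ell_0=\partial_{a\star a'}\ell_0-Q(a,a')\tag{14}$$

for a bilinear map $\star:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$.

By (9), $BS+y_0=S$, and so $BN=N$. Let $B_0$ be the restriction of $B$ to $N$. Fixing the last $d-k$ variables in (9), we get $\ell_0(B_0x+y_1)=2\ell_0(x)+\text{const}$ for some $y_1$. Differentiate this once and twice, and use (14) and linear independence. The result is

$$Q(B_0a,B_0a')=2Q(a,a'),\qquad B_0a\star B_0a'=B_0(a\star a').$$

The first identity says that $2^{-1/2}B_0$ is an isometry for the norm defined by $Q$. By the second, the corresponding norm $\nu$ of the bilinear map satisfies $2\nu=2^{1/2}\nu$. Hence $\star=0$, and by (14) $e^{\ell_0}$ is a normal density. □

*Step 5: End of the proof of Theorem 1.* By (8) with $r=2$ and Lemma 2, $f_\theta=|\det M|\gamma_k(M\cdot+\,b)$ for a.e. $\theta$, with $k$, $M$ and $b$ depending on $\theta$. A product of $r$ translates of $\gamma_k$ is proportional to a translate of $\gamma_k\circ D_r$. So, by (8), $\gamma_k\circ(MB)$ and $\gamma_k\circ(D_rM)$ agree up to a translation and a factor. Since $\gamma_k$ has identity covariance, $|MBu|=|D_rMu|$ for all $u$.

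By using a countable dense set of limit points $B$, we can choose one exceptional null set for all of them. This proves the limit relation in (iii), and gives $d_{rn}/d_n\to r^{d-k/2}$. In particular $k$ is a.e. constant, and (i) follows from Step 1. The last relation in (5) now gives $d_{[sn]}/d_n\to s^{d-k/2}$ for rational $s>0$, and the middle one extends this to all $s>0$. Finally, if $A_n$ is scalar then so is $D_r$, and hence $k\in\{0,d\}$. □

The theorem also applies when convergence is assumed at each parameter separately, and only on part of the parameter space.

**COROLLARY 3.** *Let $G$ be a Borel set with $\Pi(G)>0$. Suppose that for each $\theta\in G$ the convergence in (1) holds in $P_\theta$-probability, with the same $A_n$, but with $c_n$ and $\mu$ depending on $\theta$ in any way. Then the conclusions of Theorem 1 hold for the prior $\Pi(\cdot\mid G)$. In particular there is $k$ such that, for $\Pi$-a.e. $\theta\in G$, $\mu$ has $P_\theta$-a.s. a density in $\mathscr N_k$.*

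PROOF. For $\theta\in G$, the densities $f_n$ of Step 1 converge in $P_\theta$-probability to a translate of the density of $\mu$. By dominated convergence they are Cauchy in probability given $\vartheta\in G$. By martingale convergence, $\Pi_n$ tends weakly a.s. to the law $\Pi_\infty$ of $\vartheta$ given all the observations, and $\Pi_n(G)\to\Pi_\infty(G)$ a.s. On $\{\vartheta\in G\}$ the measure $\Pi_\infty$ is a point mass, because $A_n^{-1}\to0$, and so it equals $\delta_\vartheta$ a.s. Hence $\|\Pi_n-\Pi_n(\cdot\mid G)\|\to0$ there, and (1) holds for the prior $\Pi(\cdot\mid G)$. □

We turn to the models for which (1) holds. Condition (b) below is local asymptotic normality when $k=d$ and local asymptotic exponentiality when $k=0$, both in prior measure. The sufficiency of conditions of this kind is classical; the point is that they are necessary.

**THEOREM 4.** *Condition (1) holds if and only if both of the following do.*

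(a) *There are estimators $T_n$ for which $A_n(\vartheta-T_n)$ is tight.*

(b) *There are $k$, a measurable family $f_\theta\in\mathscr N_k$ and random vectors $Z_n$, whose conditional law given $\vartheta$ tends weakly to $f_\vartheta$ in probability, such that for every $u$*

$$\Lambda_n(u)-f_\vartheta(Z_n+u)/f_\vartheta(Z_n)\to0\quad\text{in probability.}\tag{15}$$

*In that case the density of $\mu$ is a translate of $f_\vartheta$.*

PROOF. If a sequence in $\mathscr N_k$ converges in $L^1$, the affine maps defining it are bounded and their limit points are invertible. So $(g,z)\mapsto g(z)$ is lower semicontinuous on $\mathscr N_k\times\mathbb R^d$, and is continuous except where $z$ is on the boundary of $\{g>0\}$.

Assume (1), and take $T_n$, $Z_n$ and $f_\theta$ from Theorem 1. Only (15) needs proof. From a countable dense subset of $\mathscr N_k$, choose $\mathscr F_n$-measurable $g_n$ with $E\|g_n-f_n\|\to0$. For each $u$, including $u=0$,

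$$E\big[\,|f_n-g_n|(Z_n+u)/f_n(Z_n)\big]\le E\|f_n-g_n\|\to0.$$

The triple $(g_n,f_\vartheta,Z_n)$ converges in law to $(f,f,Z)$, where $Z$ has density $f$ given $f$. By the continuous mapping theorem, $(g_n-f_\vartheta)(Z_n+u)\to0$ in probability. Now (15) follows from (6) and the tightness of $\log f_n(Z_n)$.

Conversely, assume (a) and (b). Put $F_n=f_\vartheta(Z_n+\cdot)$. Then $F_n$ is tight in $L^1$, and $\log F_n(0)$ is tight apart from an event of vanishing probability. Let

$$q_n(u)=|\det A_n|^{-1}w_n(\vartheta+A_n^{-1}u)=q_n(0)\kappa_n(u)\Lambda_n(u).$$

By (15) and Fubini's theorem, $\kappa_n\Lambda_n-F_n/F_n(0)\to0$ locally in measure, in probability. Since $\int q_n=1$, this forces $q_n(0)$ to be tight. As $\vartheta$ has density $w_n$ given $\mathscr F_n$,

$$E\int q_nI(q_n>R)=P\{q_n(0)>R\},\qquad E\int_{|u|>2R}q_n\le2P\{|A_n(\vartheta-T_n)|>R\}.$$

These bounds upgrade local convergence in measure to $\|q_n-\alpha_nF_n\|\to0$ in probability, where $\alpha_n=q_n(0)/F_n(0)$. Both $q_n$ and $F_n$ are probability densities, so $\alpha_n\to1$. This is (1) with $c_n=A_n\vartheta-Z_n$. □

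Every $k$ occurs. Take $p_t(x)=\gamma_k(t-x)$ and $A_n=D_n$, and let $T_n$ consist of the sample means of the first $k$ coordinates and the sample maxima of the others. Then $Z_n=D_n(\vartheta-T_n)$ has density $\gamma_k$ under each $P_\theta$, and the difference in (15) is zero.

For normal limits, (b) reduces to a condition on the Hellinger distance $h$, defined by $h^2(s,t)=1-\int(p_sp_t)^{1/2}d\lambda$.

**THEOREM 5.** *Let $J(\theta)$ be a measurable family of positive definite matrices. Then (1) holds with $\mu$ normal of covariance $J(\vartheta)^{-1}$ if and only if condition* (a) *of Theorem 4 holds and, for every $u$,*

$$n\,h^2(\theta,\theta+A_n^{-1}u)\to u^{\mathsf T}J(\theta)u/8\quad\text{in }\Pi\text{-measure}.\tag{16}$$

PROOF. We have $(1-h^2(\theta,\theta+A_n^{-1}u))^n=E_\theta\Lambda_n(u)^{1/2}$, and $E_\theta\Lambda_n(u)\le1$ provides uniform integrability. Under (b), this quantity therefore tends in $\Pi$-measure to $\int(f_\theta\,\tau_uf_\theta)^{1/2}$. For $f_\theta$ normal with covariance $J(\theta)^{-1}$ the integral is $\exp(-u^{\mathsf T}J(\theta)u/8)$. This proves necessity.

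For sufficiency we derive (b) from (16), adapting the argument of Le Cam (1970). Let $s_t=p_t^{1/2}$ and $\Delta_n(u)=n^{1/2}(s_{\theta+A_n^{-1}u}-s_\theta)\in L^2(\lambda)$. The law of $\vartheta+A_n^{-1}v$ tends to $\Pi$ in total variation, and $J(\vartheta+A_n^{-1}v)\to J(\vartheta)$ in probability. So (16) gives the limits of the distances between the vectors $\Delta_n(\cdot)$. By polarization,

$$\langle\Delta_n(v),\Delta_n(v')\rangle\to v^{\mathsf T}J(\theta)v'/4\tag{17}$$

in $\Pi$-measure. Fix $u$. Arguing along subsequences, we may fix a $\theta$ at which (17) holds for all $v,v'\in\mathbb Z^d\cup\mathbb Zu$. For such $v$ and every integer $R$, both $\Delta_n(v)-\sum_jv_j\Delta_n(e_j)$ and $\Delta_n(Rv)-R\Delta_n(v)$ then tend to $0$ in $L^2$.

Let $R>0$. We have $\Delta_n(\pm Rv)\ge-n^{1/2}s_\theta$. So, at each point where $|\Delta_n(v)|>2n^{1/2}s_\theta/R$, one of the two signs gives $|\Delta_n(\pm Rv)\mp R\Delta_n(v)|\ge R|\Delta_n(v)|/2$. Hence

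$$\int\Delta_n(v)^2\,I(|\Delta_n(v)|>\varepsilon n^{1/2}s_\theta)\,d\lambda\to0,\qquad\varepsilon>0.$$

The variables $Y_{ni}(v)=n^{-1/2}(\Delta_n(v)/s_\theta)(X_i)$ thus satisfy Lindeberg's condition under $P_\theta$, and

$$nE_\theta Y_{n1}(v)\to-v^{\mathsf T}Jv/8,\qquad nE_\theta Y_{n1}(v)Y_{n1}(v')\to v^{\mathsf T}Jv'/4 .$$

The vector $W_n$ with coordinates $2\sum_i(Y_{ni}(e_j)-E_\theta Y_{ni}(e_j))$ converges in law to $N(0,J)$, and

$$\log\Lambda_n(u)=2\sum_iY_{ni}(u)-\sum_iY_{ni}(u)^2+o_P(1)=u\cdot W_n-u^{\mathsf T}Ju/2+o_P(1).$$

This is (b) with $Z_n=-J(\vartheta)^{-1}W_n$. □

In a location family condition (a) is automatic, and the answer takes the same form as for the bootstrap of the mean.

**COROLLARY 6.** *Let $p$ be any Lebesgue density on $\mathbb R^d$ and let $p_t=p(\cdot-t)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with density proportional to $|\widehat{\sqrt p}|^2$. For any prior density, (1) holds with a normal $\mu$ if and only if $A_n^{-\mathsf T}(\xi_1+\dots+\xi_n)$ converges in law to a nonsingular normal distribution.*

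*Thus some norming gives a normal limit if and only if $\xi_1$ is in the generalized (matrix-normed) domain of attraction of the normal law. The norming $n^{1/2}I$ does so if and only if $E|\xi_1|^2<\infty$, that is, if and only if $p$ has finite Fisher information.*

PROOF. Write $h(t)=h(\theta,\theta+t)$. By Plancherel's theorem, $1-h^2$ is the characteristic function of the symmetric vector $\xi_1$. So (16) is equivalent to convergence of the normed sums to $N(0,J/4)$, with $J$ necessarily constant, and it then holds locally uniformly in $u$. Since $\xi_1$ has a density, $h(t)\to0$ only if $t\to0$; in particular such convergence implies $A_n^{-1}\to0$. It remains to deduce (a).

By convergence of types [Billingsley (1966)], $A_jA_m^{-1}$ stays bounded when $j,m\to\infty$ with $j/m$ bounded away from $0$ and $\infty$. We claim that, along any subsequence,

$$nh^2(t_n)=O(1)\quad\text{implies}\quad A_nt_n=O(1).\tag{18}$$

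We may assume that $|A_nt_n|\ge1$. Let $m\le n$ be the least index with $|A_mt_n|\ge1$. Since $t_n\to0$, we have $m\to\infty$, and so $|A_mt_n|\le|A_mA_{m-1}^{-1}|=O(1)$. By (16), $mh^2(t_n)$ is bounded away from $0$. Hence $n/m$ is bounded, and so is $A_nt_n=(A_nA_m^{-1})A_mt_n$.

By (16) and (18), for fixed $R>0$ and large $n$ the set $A_n\{t:nh^2(t)\le R\}$ lies between two fixed balls centered at $0$. It follows that each compact submodel $\{|t|\le j\}$ has finite metric dimension: every subset of Hellinger diameter $2\varepsilon$ is covered by a number of sets of diameter $\varepsilon$ that is bounded uniformly in $\varepsilon$. In a model of finite metric dimension there are estimators whose Hellinger error is $O_{P_\theta}(n^{-1/2})$ at each $\theta$ of the model [Le Cam (1973), Birgé (1983)]. Call them $T_{n,j}$. By (18), $A_n(T_{n,j}-\theta)$ is $P_\theta$-tight for $|\theta|\le j$.

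Let $j_n$ be the integer part of the norm of the coordinatewise sample median, plus a large integer depending only on $p$. With $P_\theta$-probability tending to $1$, $j_n$ lies in a fixed finite set of integers exceeding $|\theta|$. Then $T_{n,j_n}$ satisfies (a). □

For instance, the triangular density has $h^2(t)\sim\frac14t^2\log(1/|t|)$. This gives the norming $(n\log n)^{1/2}$, known for the maximum likelihood estimator from Woodroofe (1972).

**REMARK 7.** Under (1), a parametric bootstrap has the same limit as the posterior and the sampling law. Draw $\tilde\vartheta$ from $\Pi_n$, simulate $n$ observations from $p_{\tilde\vartheta}$, and compute from them the estimator $T_n^*$ of Theorem 1. The pairs $(\tilde\vartheta,f_n)$ and $(\vartheta,f_n)$ have the same law. So, by (2) and Theorem 1(ii), the law of $A_n(\tilde\vartheta-T_n^*)$ given the data and $\tilde\vartheta$ tends weakly to $f_\vartheta$ in probability.

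**REMARK 8.** The null set in Corollary 3 cannot be removed. For Bernoulli observations with success probability $|t|^\alpha$ and a uniform prior on $[-1,1]$, the limit at $\theta=0$ has density proportional to $e^{-|u|^\alpha}$. [See Bochkina and Green (2014) for gamma limits at boundary points.]

Nor can the norming depend freely on the data. Let $g$ be any density on $\mathbb R$ that is absolutely continuous with $g'$ integrable. Observe $(\sigma_i,\theta-\sigma_iY_i)$, where $Y_i$ has density $g$ and $\sigma_i=e^{-1/U_i}$, with $U_i$ uniform on $(0,1)$ and independent of $Y_i$. Let $\sigma_j$ be the least of $\sigma_1,\dots,\sigma_n$. The posterior from the $j$th observation, centered and divided by $\sigma_j$, tends to $g$. The other observations have a vanishing effect: given the $\sigma_i$, a shift of $\theta$ by $\sigma_ju$ moves their joint law by at most $|u|\,\|g'\|\sum_{i\ne j}\sigma_j/\sigma_i$, which tends to $0$ in probability. So every such $g$ is a limit under random norming. Domination by one observation is also the source of the Poisson limit found by Hall (1990) for the randomly normed bootstrap mean.
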